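# Beyond Compatible Function Approximation: Offline Policy Optimization by Imitating Reweighted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pessimistic actor-critic methods for offline reinforcement learning (RL) in which the policy class is chosen independently of the critic. The guarantees of Li et al. (2026) for this problem need smooth log-densities, and they carry a bias that measures how far the advantages are from the span of the policy's score. We remove the smoothness requirement and replace this bias by the smallest one that any actor can attain. Our method runs mirror descent on the weights of the data points and lets the actor imitate the reweighted data. We prove that its optimization and statistical errors are also optimal, the latter up to logarithms. The guarantee covers deterministic and implicit generative policies. A variant that needs only gradient descent on a cloning loss attains vanishing regret on an instance where both earlier updates have constant regret.

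## 1 Introduction

Pessimistic actor-critic methods split offline RL into two tasks. A critic evaluates the current policy conservatively, and an actor must have low regret against these evaluations under the unknown occupancy of a comparator $\pi_{\rm cp}$. When the policy can be set separately at each state, mirror descent solves the actor's task (Xie et al., 2021). A shared parameterization rules this out, an obstacle that Li et al. (2026) call *contextual coupling*.

To our knowledge, the strongest guarantees for such actors are their Theorems 4 and 5. Suppose that values lie in $[0,V]$, the data cover $\pi_{\rm cp}$ with constant $C$, and $\log\pi_\theta$ is $G$-Lipschitz and $\beta$-smooth. With $K$ critic calls and $N$ samples, their distributionally robust policy update (DRPU) satisfies, up to higher-order terms,

$$
\frac{\mathrm{Reg}_K}{K}\lesssim V\sqrt{\frac{\beta D_{\rm KL}(\pi_{\rm cp}\|\pi_1)}{K}}+\tilde\epsilon_{\rm CFA}+V(G+1)\sqrt{\frac{C\,\mathrm{Comp}_D}{N}}. \tag{1}
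$$

Here $\mathrm{Comp}_D$ is a log-covering number, and $\tilde\epsilon_{\rm CFA}$ is the error of *compatible function approximation* (CFA), that is, of fitting the advantage linearly in $\nabla\log\pi_\theta$. Their least square policy update (LSPU) does not need to know $C$ and has bias $\sqrt{C\epsilon_{\rm CFA}}$.

Two questions remain. Their hardness example shows that some bias is unavoidable, but does not say how much. Their analysis also needs log-densities, and they leave deterministic and implicit generative policies as an open problem. We address both questions by moving mirror descent from the policy to the dataset.

- **An optimal guarantee for arbitrary policy classes.** In Sections 3 and 5.1 we reduce the actor's task to imitation of reweighted data and prove
$$
\frac{\mathrm{Reg}_K}{K}\le V\sqrt{\frac{2\log C}{K}}+\epsilon^\star(C)+\tilde O\Big(V\sqrt{\frac{C\,\mathrm{Comp}}{N}}\Big).
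$$
No density or derivative is required. The *imitation bias* $\epsilon^\star(C)$ is at most the worst-case value of either CFA bias, and it can be zero when both are constant.

- **Matching lower bounds.** In Section 4 we show that $\epsilon^\star(C)$ is unavoidable for every policy class, critic class and data distribution. The other two terms are unimprovable in the worst case, up to logarithms.

- **Efficient updates.** In Sections 5.2–5.4 we show that a stationary point of a weighted cloning loss already gives a bound like (1), with a one-sided CFA error and with $\log C$ in place of $\beta D_{\rm KL}$. For convex critic classes, ensembles of greedy policies have no bias whenever the policy class contains the greedy policies.

## 2 Preliminary

**Markov Decision Processes.** Consider a discounted MDP $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with standard Borel state and action spaces and rewards in $[0,R_{\max}]$. Put $V=R_{\max}/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, normalized state-action occupancy $d^\pi$ and Bellman operator $\mathcal T^\pi$. We write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$ and assume that this quantity can be evaluated.

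**Offline RL.** We use the model of Li et al. (2026). The actor has $N\ge2$ i.i.d. pairs $z_i=(s_i,a_i)\sim d^D$ and a policy class $\Pi$. Critics belong to a class $\mathcal F$ of functions into $[0,V]$. In round $k$ the actor chooses $\pi_k$ and then receives some $f_k\in\mathcal F$. Define

$$
A_{f,\pi}(s,a)=f(s,a)-f(s,\pi),\qquad A_k=A_{f_k,\pi_k},\qquad \mathrm{Reg}_K=\sum_{k=1}^K\mathbb E_{d^{\pi_{\rm cp}}}[A_k].
$$

As in their main theorems, the regret bounds do not depend on how the critics are produced. Suppose they come from a pessimistic oracle, meaning that $\mathbb E_{d_0}f_k(s,\pi_k)\le J(\pi_k)+\epsilon_r/(1-\gamma)$ and $\mathbb E_{d^{\pi_{\rm cp}}}[\mathcal T^{\pi_k}f_k-f_k]\le\epsilon_b$. Then the uniform mixture $\hat\pi$ of the iterates satisfies (Li et al., 2026, Section 3)

$$
J(\pi_{\rm cp})-J(\hat\pi)\le\frac{\mathrm{Reg}_K/K+\epsilon_r+\epsilon_b}{1-\gamma}.
$$

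For a distribution $\mu\ll d^D$, let $w_\mu$ be its density with respect to $d^D$. Let $\mathcal M_C=\{\mu:w_\mu\le C\}$.

**Assumption 1 (Coverage).** $d^{\pi_{\rm cp}}\in\mathcal M_C$.

The two CFA errors are bounds on the residual $Z_v=A_k-v^\top\nabla\log\pi_k$ that are assumed to hold in every round:

$$
\min_{\|v\|\le V}\ \sup_{\mu\in\mathcal M_C}|\mathbb E_\mu Z_v|\le\tilde\epsilon_{\rm CFA},\qquad \min_{\|v\|\le B_L}\mathbb E_{d^D}Z_v^2\le\epsilon_{\rm CFA}. \tag{2}
$$

DRPU and LSPU set $\theta_{k+1}=\theta_k+\eta v_k$, where $v_k$ minimizes the empirical version of the first and the second objective, respectively.

**Math notation.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\|h\|_D^2=\mathbb E_{d^D}h^2$. For $p\in\mathbb R^N$, write $\langle p,h\rangle=\sum_ip_ih(z_i)$. Let $\Delta_N$ be the simplex and $\mathcal P_C=\{p\in\Delta_N:\|p\|_\infty\le C/N\}$. Every $p\in\mathcal P_C$ has $\|p\|_2\le\sqrt{C/N}$.

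For $|h|\le b$ we use the duality (Rockafellar and Uryasev, 2000; also proved in Li et al., 2026)

$$
\mathrm{CVaR}_C(h):=\sup_{\mu\in\mathcal M_C}\mathbb E_\mu h=\min_{|\tau|\le b}\big\{\tau+C\,\mathbb E_{d^D}(h-\tau)_+\big\}. \tag{3}
$$

The same formula with the sample mean $\widehat{\mathbb E}$ gives $\widehat{\mathrm{CVaR}}_C(h):=\max_{p\in\mathcal P_C}\langle p,h\rangle$.

Fix $\delta\in(0,1)$. For a class $\mathcal H$ bounded by $b$, let $\mathrm{Comp}(\mathcal H)$ be any $\Gamma\ge1$ such that $\mathcal H$ contains a sup-norm cover of radius $b\sqrt{\Gamma/N}$ and size at most $\delta e^\Gamma/4$. For a finite class, $\log(4|\mathcal H|/\delta)$ qualifies. The *advantage class* is $\mathcal G=\{A_{f,\pi}:f\in\mathcal F,\pi\in\Pi\}$, with $b=V$.

## 3 Reweighted Imitation as Sample-wise Mirror Descent

The regret is linear in the unknown distribution $d^{\pi_{\rm cp}}$, and this distribution is the same in every round. We can therefore track it by online learning. Algorithm 1 keeps a guess $p_k$ supported on the sample, and asks the actor only to match that guess.

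> **Algorithm 1: Reweighted Imitation Policy Update (RIPU)**
>
> Let $p_0\in\Delta_N$ be uniform and $A_0=0$. For $k=1,\dots,K$:
>
> 1. **Weights:** $p_k=\arg\max_{p\in\Delta_N}\{\langle p,A_{k-1}\rangle-\Omega_k(p)-\eta^{-1}D_{\rm KL}(p\|p_{k-1})\}$.
> 2. **Actor:** fit $\pi_k$ to the data weighted by $p_k$ (Section 5).
> 3. **Critic:** obtain $f_k$ and record the *imitation gap* $e_k=\langle p_k,A_k\rangle$.
>
> Output the uniform mixture of $\pi_1,\dots,\pi_K$.

We use two choices of the penalty $\Omega_k$.

**Capped weights.** Let $\Omega_k$ be $0$ on $\mathcal P_C$ and $+\infty$ elsewhere, and let $\eta=V^{-1}\sqrt{2\log C/K}$. The update is then $p_{k,i}=\min\{C/N,\ c\,p_{k-1,i}e^{\eta A_{k-1}(z_i)}\}$ for a normalizer $c$. If $C=1$, the weights stay uniform.

**Adaptive weights.** When $C$ is unknown, let $\Omega_k(p)=\lambda_k\sqrt N\|p\|_2$ and $\eta=V^{-1}\sqrt{2\log N/K}$, where

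$$
\lambda_1=\frac V{\sqrt N},\qquad \lambda_{k+1}=\max\Big\{\lambda_k,\ \frac{e_k}{\sqrt N\|p_k\|_2}\Big\}.
$$

**Lemma 1 (Regret Decomposition via Imitation).** *Let Assumption 1 hold. Let $\mathcal H$ be a fixed class, bounded by $b$, whose convex hull contains every $A_k$. With probability at least $1-\delta/2$, for any choice of policies and critics,*

$$
\frac{\mathrm{Reg}_K}{K}\le O\Big(b\sqrt{\frac{C\,\mathrm{Comp}(\mathcal H)}{N}}\Big)+
\begin{cases}
V\sqrt{2\log C/K}+\frac1K\sum_k e_k&\text{(capped)},\\[2pt]
2V\sqrt{\log N/K}+\sqrt C\,\lambda_K&\text{(adaptive)}.
\end{cases}
$$

The proof is in Appendix B. The lemma uses no property of the policy class, and consecutive policies need not be close. It remains to make $e_k$ small, which is a supervised problem under the known weights $p_k$.

## 4 The Exact Price of Contextual Coupling

We first identify how small the imitation gap can be.

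**Definition 1 (Imitation Bias).** Let $\Phi(\mu)=\inf_{\pi\in\Pi}\sup_{f\in\mathcal F}\mathbb E_\mu A_{f,\pi}$. Define

$$
\epsilon^\star(C)=\sup_{\mu\in\mathcal M_C}\Phi(\mu),\qquad \kappa^\star=\sup_{\mu:\ w_\mu\text{ bounded}}\frac{\Phi(\mu)_+}{\|w_\mu\|_D}.
$$

Thus $\Phi(\mu)\le0$ whenever some policy does at least as well as the actions of $\mu$, on average, according to every critic. The policy need not reproduce those actions, and its score need not represent any advantage.

In the next result, an *actor* is any randomized procedure that knows $(\Pi,\mathcal F,C)$ and chooses $\pi_k\in\Pi$ from the data and the past critics. In parts (a) and (b) it may also know $d^D$.

**Proposition 2 (Lower Bounds).**

*(a) For every $\Pi,\mathcal F,d^D,C$ and $\nu>0$, there are a contextual bandit satisfying Assumption 1 and a rule for choosing critics from $\mathcal F$ such that every actor has $\mathrm{Reg}_K/K\ge\epsilon^\star(C)-\nu$ for all $K$.*

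*(b) For every $C\ge2$ and $K$, there are $\Pi,\mathcal F,d^D$ with $\epsilon^\star(C)=0$ such that every actor has, for some critic sequence and covered comparator,*

$$
\mathbb E\frac{\mathrm{Reg}_K}{K}\ge\frac V4\min\Big\{1,\sqrt{\lfloor\log_2C\rfloor/K}\Big\}.
$$

*(c) For every $C\ge1$, $d$ and $N$, there are classes with $|\Pi|=2^d$ and $|\mathcal F|=1$, and a family of contextual bandits with exact critics, Assumption 1 and $\epsilon^\star(C)\le0$, with the following property. For any $K$, every actor has on some member of the family*

$$
\mathbb E\frac{\mathrm{Reg}_K}{K}\ge\frac V4\min\Big\{\frac12,\sqrt{\frac{Cd}{8N}}\Big\}.
$$

The proof is in Appendix C. Part (a) follows quickly from the definition, and it holds even for an actor that is told $d^{\pi_{\rm cp}}$. We show next that the same value is attainable without this knowledge.

## 5 Constructing Imitation Updates

We give three actor steps and then compare their biases with (2). All proofs are in Appendix D.

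### 5.1 Minimax Imitation

The direct choice is adversarial imitation with discriminator class $\mathcal F$. For a tolerance $\zeta\ge0$, choose $\pi_k\in\Pi$ such that

$$
\sup_{f\in\mathcal F}\langle p_k,A_{f,\pi_k}\rangle\le\inf_{\pi\in\Pi}\sup_{f\in\mathcal F}\langle p_k,A_{f,\pi}\rangle+\zeta. \tag{4}
$$

This step uses no rewards, transitions or critic calls.

The difficulty is statistical. Definition 1 concerns reweightings of the population, whereas $p_k$ is a data-dependent vector with $N$ free coordinates. The next lemma shows that every reweighting of the sample is matched by an equally well covered reweighting of the population.

**Lemma 3 (Transfer of Reweightings).** *With probability at least $1-\delta/2$, for every $p\in\Delta_N$ there is a distribution $\mu$ with $w_\mu\le N\|p\|_\infty$ and $\|w_\mu\|_D\le\sqrt N\|p\|_2$ such that*

$$
\sup_{g\in\mathcal G}\big\{\langle p,g\rangle-\mathbb E_\mu g\big\}\lesssim V\|p\|_2\sqrt{\mathrm{Comp}(\mathcal G)}\,\log^2(4N).
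$$

Applying the contraction inequality to (3) would give an error linear in $C$. Lemma 3 gives $\sqrt C$ on $\mathcal P_C$, which is the dependence in Proposition 2(c).

**Theorem 4 (Main Theorem for RIPU).** *Let $\Pi$ be any policy class, let Assumption 1 hold, and put*

$$
\epsilon_{\rm stat}=V\sqrt{\frac{C\,\mathrm{Comp}(\mathcal G)}{N}}\,\log^2(4N).
$$

*With probability at least $1-\delta$, Algorithm 1 with the step (4) and capped weights satisfies*

$$
\frac{\mathrm{Reg}_K}{K}\le V\sqrt{\frac{2\log C}{K}}+\epsilon^\star(C)+\zeta+O(\epsilon_{\rm stat}).
$$

*With adaptive weights, which do not use $C$, it satisfies with the same probability*

$$
\frac{\mathrm{Reg}_K}{K}\le 2V\sqrt{\frac{\log N}{K}}+\sqrt C\,(\kappa^\star+\zeta)+O(\epsilon_{\rm stat}).
$$

Proposition 2 shows that the first bound is optimal in each term. The bias is exact, including its leading constant. The optimization term is tight up to a constant, and the statistical term up to logarithms.

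**Deterministic and implicit policies.** The only regularity needed is a cover of $\mathcal G$. Suppose that $\pi_\theta$ produces its action from the state and a noise variable through a map that is Lipschitz in $\theta$, and that the critics are Lipschitz in the action. Then $A_{f,\pi_\theta}$ is Lipschitz in $(f,\theta)$, so covers of $\mathcal F$ and of a bounded parameter set suffice. The action need not have a density.

### 5.2 Weighted Behavior Cloning

Solving (4) can be computationally hard. We now replace it by local optimization of a training loss $L_\theta(s,a)$, with $\theta\in\mathbb R^{\mathsf d}$.

**Assumption 2 (Smooth Loss).** For some norm and all $(s,a)$, the map $\theta\mapsto L_\theta(s,a)$ is nonnegative, $G$-Lipschitz and $\beta$-smooth, and $L_{\theta_0}(s,a)\le L_0$.

On finite spaces, the policy assumption of Li et al. (2026) gives this with $L_\theta=-\log\pi_\theta$, and $L_0=\log|\mathcal A|$ for a uniform initial policy.

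The actor minimizes $\langle p_k,L_\theta\rangle$ by steepest descent from $\theta_0$, with steps of length $\xi/\beta$. It returns the first $\theta_k$ with

$$
\big\|\nabla_\theta\langle p_k,L_{\theta_k}\rangle\big\|_*\le\xi. \tag{5}
$$

For $B>0$, put $Z_{f,\theta,v}=A_{f,\pi_\theta}+v^\top\nabla L_\theta$ and define the *one-sided* errors

$$
\epsilon_k^+=\min_{\|v\|\le B}\mathrm{CVaR}_C(Z_{f_k,\theta_k,v}),\qquad \kappa_k^+=\min_{\|v\|\le B}\|(Z_{f_k,\theta_k,v})_+\|_D.
$$

Let $\mathcal Z=\{Z_{f,\theta,v}:f\in\mathcal F,\ \|\theta-\theta_0\|\le2L_0/\xi,\ \|v\|\le B\}$, which is bounded by $b=V+BG$.

**Theorem 5 (RIPU with Weighted Cloning).** *Let Assumptions 1 and 2 hold, and let $0<\xi\le V/(B\sqrt N)$. Each round reaches (5) within $2\beta L_0/\xi^2$ descent steps. With probability at least $1-\delta$,*

$$
\frac{\mathrm{Reg}_K}{K}\le O\Big((V+BG)\sqrt{\frac{C\,\mathrm{Comp}(\mathcal Z)}{N}}\Big)+
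\begin{cases}
V\sqrt{2\log C/K}+\frac1K\sum_k\epsilon_k^+&\text{(capped)},\\[2pt]
2V\sqrt{\log N/K}+\sqrt C\max_k\kappa_k^+&\text{(adaptive)}.
\end{cases}
$$

Take the log loss, and suppose that (2) holds at these iterates. Then $\epsilon_k^+\le\tilde\epsilon_{\rm CFA}$ for $B=V$, and $\kappa_k^+\le\sqrt{\epsilon_{\rm CFA}}$ for $B=B_L$. For $B=V$, the class $\mathcal Z$ is the one covered in $\mathrm{Comp}_D$, apart from the radius of the parameter ball, which enters logarithmically.

Compared with (1), negative residuals are no longer charged, and the number of critic calls no longer depends on $\beta$ or on $D_{\rm KL}(\pi_{\rm cp}\|\pi_1)$. The adaptive bound also avoids the eigenvalue and burn-in conditions of the LSPU theorem.

**Deterministic actors.** One-sidedness lets us use the curvature of the critic. Let $\mathcal A$ be a compact convex subset of Euclidean space. Let $\pi_\theta:\mathcal S\to\mathcal A$ have a Jacobian $\partial_\theta\pi_\theta(s)$ that is uniformly bounded and uniformly Lipschitz in $\theta$. Then $L_\theta=\frac12\|a-\pi_\theta(s)\|_2^2$ satisfies Assumption 2.

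**Proposition 6 (Bias for Deterministic Policies).** *Suppose that each $f_k(s,\cdot)$ is differentiable and $\alpha$-strongly concave, with $\alpha\ge0$. Let*

$$
\rho_k=\min_{\|v\|\le B}\mathbb E_{d^D}\big\|\nabla_af_k(s,\pi_{\theta_k}(s))-\partial_\theta\pi_{\theta_k}(s)\,v\big\|_2^2.
$$

*Then $\epsilon_k^+\le\mathrm{diam}(\mathcal A)\sqrt{C\rho_k}$. If $\alpha>0$, then also $\epsilon_k^+\le C\rho_k/(2\alpha)$.*

The quantity $\rho_k$ is the error in the deterministic compatibility condition of Silver et al. (2014). Under strong concavity, the bias scales with this mean squared error rather than with its square root.

### 5.3 Ensembles of Greedy Policies

Suppose that we can compute the weighted greedy step $\arg\max_{\pi\in\Pi}\sum_ip_if(s_i,\pi)$ for $f\in\mathcal F$. Suppose also that $\mathcal F$ is a closed convex set of diameter $D$ in a Hilbert space of functions whose point evaluations have norm at most $\Lambda$. Linear critics with bounded features are an example, for any action space.

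In round $k$, start from any $f^1\in\mathcal F$ and repeat the following for $t=1,\dots,T$. Let $\pi^t$ be greedy for $f^t$ under $p_k$. Obtain $f^{t+1}$ by one projected gradient ascent step on $f\mapsto\langle p_k,A_{f,\pi^t}\rangle$, with step size $D/(2\Lambda\sqrt T)$. Finally, set $\pi_k(\cdot|s)=\frac1T\sum_t\pi^t(\cdot|s)$. This ensemble may lie outside $\Pi$.

**Theorem 7 (RIPU with Greedy Ensembles).** *Define*

$$
\epsilon^\circ(C)=\sup_{\mu\in\mathcal M_C}\ \sup_{f\in\mathcal F}\ \inf_{\pi\in\Pi}\mathbb E_\mu A_{f,\pi}\le\epsilon^\star(C).
$$

*Under Assumption 1 and with capped weights, with probability at least $1-\delta$,*

$$
\frac{\mathrm{Reg}_K}{K}\le V\sqrt{\frac{2\log C}{K}}+\epsilon^\circ(C)+\frac{2D\Lambda}{\sqrt T}+O(\epsilon_{\rm stat}).
$$

*Conversely, for every $\nu>0$ there are a contextual bandit with reward in $\mathcal F$ and a covered comparator such that $J(\pi_{\rm cp})-J(\pi)\ge\epsilon^\circ(C)-\nu$ for every mixture $\pi$ of policies in $\Pi$.*

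For ensembles, the remaining bias is therefore the approximation error of $\Pi$ in one-step problems. If $\Pi$ contains a pointwise greedy policy for each critic, then $\epsilon^\circ(C)\le0$ for all $C$, with no compatibility condition.

### 5.4 Bias Comparison with LSPU and DRPU

**Proposition 8 (Imitation Bias Is Never Larger).** *Let $\mathcal S$ and $\mathcal A$ be finite, and let $\log\pi_\theta$ be $\beta$-smooth. Suppose that population DRPU satisfies the first bound in (2) for every step size and every choice of critics from $\mathcal F$. Then $\epsilon^\star(C)\le\tilde\epsilon_{\rm CFA}$. Under the corresponding hypothesis for LSPU, $\kappa^\star\le\sqrt{\epsilon_{\rm CFA}}$.*

The gap can be of order $V$, and it shows up in the actual regret of the algorithms.

**Proposition 9 (Strict Separation).** *There is a four-armed bandit with $V=1$, $C=3$, an exact critic and a one-dimensional log-linear policy class for which $\epsilon^\star(C)=0$ and the following holds at the population level. LSPU and DRPU, started at the uniform policy, have $\mathrm{Reg}_K/K=1/2$ for all $K$ and all step sizes. Capped RIPU with the log-loss step (5) and $\xi=K^{-1/2}$ has $\mathrm{Reg}_K/K\le25/\sqrt K$.*

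The quantities $\log C$ and $\beta D_{\rm KL}(\pi_{\rm cp}\|\pi_1)$ are not ordered in general. Our optimization term is finite for every covered comparator, and it is dominated by the statistical term once $K\ge N$.

## 6 Conclusion

Mirror descent on sample weights reduces the actor's task in offline RL to imitation. The reduction applies to arbitrary policy classes and attains the smallest possible bias, with optimal dependence on $K$, $N$ and $C$ up to logarithms.

There are three limitations. First, attaining $\epsilon^\star(C)$ within $\Pi$ requires solving (4); descent alone gives the bias of Theorem 5. Second, optimality refers to actor regret against all covered comparators and all critics in $\mathcal F$, and further knowledge of either may help. Third, under exact compatibility and an eigenvalue condition, LSPU has no statistical error after a burn-in, whereas our bounds keep an $N^{-1/2}$ term. Proposition 2(c) shows that this term is necessary when one assumes only $\epsilon^\star(C)\le0$.

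## A Related Work

The closest work is Li et al. (2026). We take from it the problem formulation, the set $\mathcal M_C$ and its CVaR description. That paper also observes that DRPU becomes a behavior-cloning step when $d^D=d^{\pi_{\rm cp}}$, and our reduction extends this connection to every covered comparator. Earlier, Xie et al. (2021) used actors induced by the critic, and Cheng et al. (2022) assumed a no-regret oracle under the comparator's distribution.

The weight update comes from the game view of boosting (Freund and Schapire, 1996). Capped weights appear in smooth boosting (e.g., Barak et al., 2009), and Zhai et al. (2021) use boosting to control CVaR. Fitting a policy to reweighted data is also well established (Peters et al., 2010; Peng et al., 2019; Hong et al., 2023; Xu et al., 2025). Zhan et al. (2022) analyze such a method under realizability of a density-ratio class, which we do not assume. Jiao et al. (2026) give a finite-sample analysis of a particular diffusion actor.

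The objective (4) and the inner loop of Section 5.3 come from apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). The greedy-policy condition goes back to Kakade and Langford (2002) in the on-policy setting.

Lemma 3 compares empirical and population zonoid trimmed regions, for which Molchanov and Turin (2020) prove concentration in a fixed dimension. We need a sup-norm bound that is logarithmic in the dimension and holds at all trimming levels at once. Our proof combines a sample-doubling argument with Maurey's sparsification and chaining.

## B Omitted Details for Section 3

**Proof of Lemma 1.** Let $\bar A=\frac1K\sum_kA_k$. We first bound $\widehat{\mathrm{CVaR}}_C(\bar A)$ deterministically and then pass to the comparator.

*The weight player.* Define $p_{K+1}$ by the same update with $\Omega_{K+1}=0$. Fix $q\in\mathcal P_C$. For $k\le K+1$, Lemma 10 gives

$$
\eta\big[\langle q-p_k,A_{k-1}\rangle-\Omega_k(q)+\Omega_k(p_k)\big]\le D_{\rm KL}(q\|p_{k-1})-D_{\rm KL}(q\|p_k)-D_{\rm KL}(p_k\|p_{k-1}).
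$$

Since $|A_k|\le V$, Pinsker's inequality gives

$$
\langle p_{k+1}-p_k,A_k\rangle-\eta^{-1}D_{\rm KL}(p_{k+1}\|p_k)\le\eta V^2/2.
$$

Summing over $k$ and using $A_0=0$,

$$
K\langle q,\bar A\rangle\le\sum_{k=1}^K\big[\Omega_k(q)+e_k-\Omega_k(p_k)\big]+\frac{D_{\rm KL}(q\|p_0)}\eta+\frac{\eta KV^2}2. \tag{6}
$$

*Capped weights.* All penalties in (6) vanish, and $D_{\rm KL}(q\|p_0)\le\log C$. Hence

$$
\widehat{\mathrm{CVaR}}_C(\bar A)\le\frac1K\sum_ke_k+V\sqrt{2\log C/K}.
$$

For $C=1$ this holds with equality by definition.

*Adaptive weights.* Here $\Omega_k(q)\le\sqrt C\lambda_K$ and $D_{\rm KL}(q\|p_0)\le\log N$. If $\lambda_{k+1}=\lambda_k$, then $e_k\le\Omega_k(p_k)$. Otherwise

$$
e_k-\Omega_k(p_k)=e_k(1-\lambda_k/\lambda_{k+1})\le V\log(\lambda_{k+1}/\lambda_k).
$$

Because $\sqrt N\|p_k\|_2\ge1$, we have $\lambda_{K+1}\le V$. These terms therefore sum to at most $\frac V2\log N$, and

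$$
\widehat{\mathrm{CVaR}}_C(\bar A)\le\sqrt C\lambda_K+V\sqrt{\frac{2\log N}K}+\frac{V\log N}{2K}.
$$

If $\log N\le K$, the last two terms total at most $2V\sqrt{\log N/K}$. If $\log N>K$, that quantity already exceeds $V\ge\widehat{\mathrm{CVaR}}_C(\bar A)$.

*The comparator.* Let $\Gamma=\mathrm{Comp}(\mathcal H)$, with cover $\mathcal H_0$, and let $w$ be the density of $d^{\pi_{\rm cp}}$. We claim that, with probability at least $1-\delta/2$,

$$
\mathbb E_{d^{\pi_{\rm cp}}}h\le\widehat{\mathrm{CVaR}}_C(h)+O\big(b\sqrt{C\Gamma/N}\big)\quad\text{for all }h\in\mathrm{conv}\,\mathcal H. \tag{7}
$$

This is trivial if $C\Gamma>N$, so assume otherwise. For $h\in\mathcal H_0$ and $\tau=\pm b$, the variable $w(h-\tau)$ is bounded by $2bC$ and has second moment at most $4b^2C$. Bernstein's inequality and a union bound over $2|\mathcal H_0|$ events give, with probability at least $1-\delta/2$,

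$$
(\mathbb E_{d^D}-\widehat{\mathbb E})[w(h-\tau)]\le\varepsilon,\qquad \varepsilon=O\big(b\sqrt{C\Gamma/N}\big).
$$

The left side is linear in $(h,\tau)$, so the inequality extends to $h\in\mathrm{conv}\,\mathcal H_0$ and $|\tau|\le b$. For such pairs,

$$
\mathbb E_{d^{\pi_{\rm cp}}}h=\tau+\mathbb E_{d^D}[w(h-\tau)]\le\tau+C\,\widehat{\mathbb E}(h-\tau)_++\varepsilon.
$$

Minimizing over $\tau$ proves (7) on $\mathrm{conv}\,\mathcal H_0$. Every member of $\mathrm{conv}\,\mathcal H$ is within $b\sqrt{\Gamma/N}$ of this set, and both sides of (7) are 1-Lipschitz in the sup norm. This proves (7). Taking $h=\bar A$ finishes the proof. ∎

## C Omitted Details for Section 4

**Proof of Proposition 2.** All instances have $\gamma=0$.

(a) Given $\mu$, let $d_0$ be its state marginal and let $\pi_{\rm cp}$ be its conditional action law, so that $d^{\pi_{\rm cp}}=\mu$. Answer each $\pi\in\Pi$ with an $f$ such that $\mathbb E_\mu A_{f,\pi}\ge\Phi(\mu)-\nu/2$. Every actor then has

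$$
\mathrm{Reg}_K/K\ge\Phi(\mu)-\nu/2. \tag{8}
$$

Choose $\mu\in\mathcal M_C$ with $\Phi(\mu)\ge\epsilon^\star(C)-\nu/2$.

(b) We use the block construction of Ben-David et al. (2009). Let $d=\min\{K,\lfloor\log_2C\rfloor\}$. Take one state, $\mathcal A=\{\pm1\}^d$ and uniform $d^D$, so that every comparator is covered. Let $\Pi$ contain all action distributions, and let $\mathcal F=\{a\mapsto V(1\pm a_j)/2:j\le d\}$. Then $\Phi\equiv0$.

Split the rounds into $d$ blocks, each of size at least $K/(2d)$. In a round $k$ of block $j$, use $f_k(a)=V(1+\sigma_ka_j)/2$, where the $\sigma_k$ are independent uniform signs. Since $\pi_k$ is independent of $\sigma_k$, the actor earns $V/2$ per round in expectation. Against the best fixed action, Khintchine's inequality gives

$$
\mathbb E\,\mathrm{Reg}_K=\frac V2\sum_{j=1}^d\mathbb E\Big|\sum_{k\in\text{block }j}\sigma_k\Big|\ge\frac V2\,d\sqrt{\frac K{4d}}=\frac V4\sqrt{dK}.
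$$

Some fixed sign sequence attains at least this average.

(c) The states are $(j,x)\in[d]\times\{\pm1\}$ and an extra state $\bot$. Let $\mathcal A=\{0,1\}$, $R(s,a)=Va$ and $\mathcal F=\{R\}$. For $\theta\in\{\pm1\}^d$, the policy $\pi_\theta$ plays $\mathbf 1\{x=\theta_j\}$ at $(j,x)$ and plays $1$ at $\bot$.

Put $\alpha=\min\{1/2,\sqrt{Cd/(8N)}\}$. The comparator plays $1$ with probability $(1+\alpha)/2$ at every state. The instance indexed by $\omega\in\{\pm1\}^d$ has

$$
d_0(j,x)=\frac{1+\alpha\omega_jx}{2d},\qquad d^D=\frac1Cd^{\pi_{\rm cp}}+\Big(1-\frac1C\Big)\delta_{(\bot,0)}.
$$

Assumption 1 holds, and direct calculation gives

$$
J(\pi_{\rm cp})-J(\pi_\theta)=\frac{V\alpha}{d}\,|\{j:\theta_j\ne\omega_j\}|.
$$

The function $A=A_{R,\pi_\omega}$ is at least $-V$, equals $-V$ at $(\bot,0)$, and has mean zero under $d^{\pi_{\rm cp}}$. Taking $\tau=-V$ in (3) gives $\epsilon^\star(C)\le\mathrm{CVaR}_C(A)\le0$.

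We finish with Assouad's argument. If two indices differ in one coordinate, the KL divergence between the laws of their datasets is

$$
\frac N{Cd}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4N\alpha^2}{Cd}\le\frac12.
$$

Their total variation distance is therefore at most $1/2$. The critic is the same in all instances. So for uniformly random $\omega$, each iterate gets each coordinate wrong with probability at least $1/4$. The expected regret per round is at least $V\alpha/4$. ∎

## D Omitted Details for Section 5

### D.1 Proof of Lemma 3

Let $\Gamma=\mathrm{Comp}(\mathcal G)$, with cover $\mathcal G_0$, and put $H=\mathrm{conv}\,\mathcal G_0$. Note that $\log|\mathcal G_0|\le\Gamma$ and $e^{-\Gamma}\le\delta/4$. Extend the sample to an infinite i.i.d. sequence.

For $m\le n$, let $\mathrm{top}_{n,m}(h)$ be the mean of the $m$ largest values among $h(z_1),\dots,h(z_n)$. Equivalently,

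$$
\mathrm{top}_{n,m}(h)=\min_\tau\Big\{\tau+\frac1m\sum_{i\le n}(h(z_i)-\tau)_+\Big\}. \tag{9}
$$

**Step 1: doubling the sample.** We show that

$$
\mathbb E\sup_{h\in H}\big[\mathrm{top}_{n,m}(h)-\mathrm{top}_{2n,2m}(h)\big]\lesssim V\sqrt{\Gamma/m}\,\log^{3/2}(4n). \tag{10}
$$

Let $\tau_h$ be the $2m$-th largest value of $h$ on $z_1,\dots,z_{2n}$, and let $u_i(h)=(h(z_i)-\tau_h)_+$. This threshold is optimal in (9) for $\mathrm{top}_{2n,2m}$ and feasible for $\mathrm{top}_{n,m}$. Hence

$$
\mathrm{top}_{n,m}(h)-\mathrm{top}_{2n,2m}(h)\le\frac1{2m}\sum_{i\le n}x_i(h),\qquad x_i(h)=u_i(h)-u_{n+i}(h).
$$

Exchanging $z_i$ and $z_{n+i}$ preserves the law of the sample and every $\tau_h$, and it changes the sign of $x_i$. The left side of (10) is therefore at most

$$
\frac1{2m}\,\mathbb E\sup_{h\in H}\sum_{i\le n}\sigma_ix_i(h),
$$

where the $\sigma_i$ are independent uniform signs.

Condition on the $2n$ points, and let $r(h,h')=\max_{i\le2n}|h(z_i)-h'(z_i)|$. Order statistics are 1-Lipschitz for $r$, so $|u_i(h)-u_i(h')|\le2r(h,h')$. Each vector $u(h)$ has at most $2m$ nonzero entries, all at most $2V$. It follows that

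$$
\|x(h)\|_2\le4V\sqrt m,\qquad \|x(h)-x(h')\|_2\le6\sqrt m\;r(h,h'). \tag{11}
$$

For $j\ge0$, let $H_j$ consist of the averages of $t_j=\lceil4^{j+1}\log(4n)\rceil$ elements of $\mathcal G_0$, with repetition allowed. Then $\log|H_j|\le t_j\Gamma$.

Given $h\in H$, draw $t_j$ elements independently according to its mixture weights. By Hoeffding's inequality and a union bound over the $2n$ points, their average is farther than $V2^{-j}$ from $h$ with probability at most $4n\exp(-t_j4^{-j}/2)<1$. So some $h_j\in H_j$ has $r(h,h_j)\le V2^{-j}$.

With $J=\lceil\log_2n\rceil$, write

$$
x(h)=x(h_0)+\sum_{j=1}^J\big[x(h_j)-x(h_{j-1})\big]+\big[x(h)-x(h_J)\big].
$$

For a finite set $X$ of vectors, $\mathbb E\max_{x\in X}\sigma^\top x\le\max_{x\in X}\|x\|_2\sqrt{2\log|X|}$. By (11), the term at level $j\in\{0,\dots,J\}$ therefore contributes at most

$$
O\big(V2^{-j}\sqrt{m\,t_j\Gamma}\big)=O\big(V\sqrt{m\Gamma\log(4n)}\big).
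$$

The remainder contributes at most $\sqrt n\cdot6\sqrt m\,V2^{-J}\le6V\sqrt m$. Adding these and dividing by $2m$ proves (10).

**Step 2: passing to the population.** Fix $m\le N$. By (3) and (9),

$$
\sup_{h\in H}\big[\mathrm{top}_{2^jN,2^jm}(h)-\mathrm{CVaR}_{N/m}(h)\big]\le\frac Nm\sup_{h\in H,\,|\tau|\le V}(\widehat{\mathbb E}_{2^jN}-\mathbb E_{d^D})(h-\tau)_+,
$$

where $\widehat{\mathbb E}_n$ averages over the first $n$ points. The functions on the right form a totally bounded class in the sup norm, so the expectation of the right side tends to zero as $j\to\infty$.

We may therefore telescope (10) along the pairs $(2^jN,2^jm)$. For $Y_m=\sup_{h\in H}[\mathrm{top}_{N,m}(h)-\mathrm{CVaR}_{N/m}(h)]$, this gives

$$
\mathbb EY_m\lesssim V\sqrt{\Gamma/m}\sum_{j\ge0}2^{-j/2}\log^{3/2}(2^{j+2}N)\lesssim V\sqrt{\Gamma/m}\,\log^{3/2}(4N).
$$

Let $q_I$ be the uniform weight vector on $I\subseteq[N]$. Then $\mathrm{top}_{N,m}(h)=\max_{|I|=m}\langle q_I,h\rangle$, and $\|q_I\|_2=m^{-1/2}$ for these sets. Apply Lemma 11 with $t=\Gamma+\log N$, and take a union bound over $m$. With probability at least $1-\delta/4$,

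$$
Y_m\le\frac{\varepsilon}{\sqrt m}\quad\text{for all }m\le N,\qquad \varepsilon=O\big(V\sqrt\Gamma\log^{3/2}(4N)\big).
$$

We work on this event from now on.

**Step 3: uniform weights on a subset.** For $|I|=m$, we have

$$
\max_{h\in H}\ \inf_{\mu\in\mathcal M_{N/m}}\big\{\langle q_I,h\rangle-\mathbb E_\mu h\big\}\le\frac{\varepsilon}{\sqrt m}.
$$

The payoff is affine in the mixture weights of $h$, which range over a simplex. It is also affine in the vector $(\mathbb E_\mu g)_{g\in\mathcal G_0}$, which ranges over a convex set. By the minimax theorem, some $\mu_I\in\mathcal M_{N/m}$ satisfies

$$
\langle q_I,g\rangle-\mathbb E_{\mu_I}g\le\frac{2\varepsilon}{\sqrt m}\quad\text{for all }g\in\mathcal G_0.
$$

**Step 4: general weights.** Sort $p$ as $p_{(1)}\ge\dots\ge p_{(N)}$, and put $p_{(N+1)}=0$. Let $I_m$ index the first $m$ entries in this order. Then

$$
p=\sum_m\alpha_mq_{I_m},\qquad \alpha_m=m\,(p_{(m)}-p_{(m+1)})\ge0,\qquad\sum_m\alpha_m=1.
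$$

Let $\mu=\sum_m\alpha_m\mu_{I_m}$, and let $w_m$ be the density of $\mu_{I_m}$. First,

$$
w_\mu\le\sum_m\alpha_m\frac Nm=N\|p\|_\infty.
$$

Second, each $w_m$ has mean one and is at most $N/m$, so

$$
\mathbb E_{d^D}[w_mw_l]\le\frac N{\max\{m,l\}}=N\,q_{I_m}^\top q_{I_l}.
$$

Summing against $\alpha_m\alpha_l$ gives $\|w_\mu\|_D^2\le N\|p\|_2^2$.

Third, for $g\in\mathcal G_0$, summation by parts and the Cauchy–Schwarz inequality give

$$
\langle p,g\rangle-\mathbb E_\mu g\le2\varepsilon\sum_m\frac{\alpha_m}{\sqrt m}=2\varepsilon\sum_mp_{(m)}\big(\sqrt m-\sqrt{m-1}\big)\le2\varepsilon\|p\|_2\sqrt{1+\log N}.
$$

Passing from $\mathcal G_0$ to $\mathcal G$ adds at most $2V\sqrt{\Gamma/N}\le2V\sqrt\Gamma\|p\|_2$. ∎

### D.2 Proof of Theorem 4

Work on the events of Lemma 1, with $\mathcal H=\mathcal G$, and of Lemma 3. Write the error bound of Lemma 3 as $E\|p\|_2$, so that $E\sqrt{C/N}=O(\epsilon_{\rm stat})$. Let $\mu_k$ be the distribution that the lemma assigns to $p_k$. Its bound is uniform over $(f,\pi)$, so (4) implies

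$$
e_k\le\Phi(\mu_k)+E\|p_k\|_2+\zeta.
$$

With capped weights, $\mu_k\in\mathcal M_C$ and $\|p_k\|_2\le\sqrt{C/N}$. Hence $e_k\le\epsilon^\star(C)+E\sqrt{C/N}+\zeta$.

With adaptive weights, $\Phi(\mu_k)\le\kappa^\star\sqrt N\|p_k\|_2$. Dividing by $\sqrt N\|p_k\|_2\ge1$ gives $\lambda_K\le\kappa^\star+\zeta+(E+V)/\sqrt N$.

Substituting into Lemma 1 proves both bounds. ∎

### D.3 Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** While (5) fails, smoothness shows that a step lowers the weighted loss by at least $\xi^2/\beta-\xi^2/(2\beta)=\xi^2/(2\beta)$. The loss starts at or below $L_0$ and is nonnegative. So there are at most $2\beta L_0/\xi^2$ steps, and $\|\theta_k-\theta_0\|\le2L_0/\xi$.

Thus $Z_{f_k,\theta_k,v}\in\mathcal Z$ whenever $\|v\|\le B$. Taking $v=0$ shows that $A_k\in\mathcal Z$, so Lemma 1 applies with $\mathcal H=\mathcal Z$. For every $\|v\|\le B$, (5) gives

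$$
e_k=\langle p_k,Z_{f_k,\theta_k,v}\rangle-v^\top\nabla_\theta\langle p_k,L_{\theta_k}\rangle\le\langle p_k,Z_{f_k,\theta_k,v}\rangle+V/\sqrt N. \tag{12}
$$

Let $\Gamma=\mathrm{Comp}(\mathcal Z)$. For a fixed $Z$, consider

$$
\widehat{\mathrm{CVaR}}_C(Z)=\max_{q\in\mathcal P_C}\langle q,Z\rangle,\qquad \big(\widehat{\mathbb E}Z_+^2\big)^{1/2}=\max_{q\ge0,\ \|q\|_2\le N^{-1/2}}\langle q,Z\rangle.
$$

The first has expectation at most $\mathrm{CVaR}_C(Z)$, as one sees by inserting the population threshold in (3). The second has expectation at most $\|Z_+\|_D$, by Jensen's inequality.

Apply Lemma 11 with $t=\Gamma$ to both quantities at each element of the cover. All four functionals are 1-Lipschitz in the sup norm. So with probability at least $1-\delta/2$, every $Z\in\mathcal Z$ satisfies

$$
\widehat{\mathrm{CVaR}}_C(Z)\le\mathrm{CVaR}_C(Z)+5b\sqrt{C\Gamma/N},\qquad \big(\widehat{\mathbb E}Z_+^2\big)^{1/2}\le\|Z_+\|_D+5b\sqrt{\Gamma/N}.
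$$

With capped weights, (12) now gives $e_k\le\epsilon_k^++6b\sqrt{C\Gamma/N}$.

With adaptive weights, use $\langle p_k,Z\rangle\le\sqrt N\|p_k\|_2(\widehat{\mathbb E}Z_+^2)^{1/2}$ in (12). This gives $\lambda_K\le\max_k\kappa_k^++6b\sqrt{\Gamma/N}$. Lemma 1 completes the proof. ∎

**Proof of Proposition 6.** Let $v$ attain $\rho_k$. Put

$$
y=a-\pi_{\theta_k}(s),\qquad g(s)=\nabla_af_k(s,\pi_{\theta_k}(s))-\partial_\theta\pi_{\theta_k}(s)\,v.
$$

Since $\nabla L_{\theta_k}=-\partial_\theta\pi_{\theta_k}(s)^\top y$, strong concavity gives

$$
Z_{f_k,\theta_k,v}(s,a)\le g(s)^\top y-\frac\alpha2\|y\|_2^2.
$$

The right side is at most $\mathrm{diam}(\mathcal A)\|g(s)\|_2$. If $\alpha>0$, it is also at most $\|g(s)\|_2^2/(2\alpha)$. Both claims follow because $\mathbb E_\mu\|g\|_2^2\le C\rho_k$ for every $\mu\in\mathcal M_C$. ∎

### D.4 Proof of Theorem 7

The linear functional $f\mapsto\langle p_k,A_{f,\pi}\rangle$ has norm at most $2\Lambda$. With the stated step size, projected gradient ascent has regret at most $2D\Lambda\sqrt T$ against any sequence of such functionals (Zinkevich, 2003). The advantage is affine in the policy, and $\pi^t$ minimizes $\langle p_k,A_{f^t,\pi}\rangle$ over $\Pi$. Hence

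$$
e_k\le\sup_f\frac1T\sum_t\langle p_k,A_{f,\pi^t}\rangle\le\frac1T\sum_t\langle p_k,A_{f^t,\pi^t}\rangle+\frac{2D\Lambda}{\sqrt T}\le\sup_f\inf_{\pi\in\Pi}\langle p_k,A_{f,\pi}\rangle+\frac{2D\Lambda}{\sqrt T}.
$$

By Lemma 3, the last sup-inf is at most $\epsilon^\circ(C)+O(\epsilon_{\rm stat})$. Since $A_k\in\mathrm{conv}\,\mathcal G$, Lemma 1 gives the upper bound.

For the converse, choose $\mu\in\mathcal M_C$ and $f\in\mathcal F$ with $\inf_\pi\mathbb E_\mu A_{f,\pi}\ge\epsilon^\circ(C)-\nu$. Use the bandit from the proof of Proposition 2(a), with reward $f$. Then $J(\pi_{\rm cp})-J(\pi)=\mathbb E_\mu A_{f,\pi}$, and the lower bound is preserved under mixtures. ∎

### D.5 Proofs of Propositions 8 and 9

**Proof of Proposition 8.** Fix $\mu$ with bounded density, and take the instance that gives (8). Li et al. (2026, proof of Lemma 3) show that any update $\theta_{k+1}=\theta_k+\eta v_k$ with $\|v_k\|\le B$ satisfies

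$$
\frac{\mathrm{Reg}_K}K\le\frac{D_{\rm KL}(\pi_{\rm cp}\|\pi_1)}{\eta K}+\frac{\beta\eta B^2}2+\frac1K\sum_k\mathbb E_\mu\big[A_k-v_k^\top\nabla\log\pi_k\big].
$$

The KL term is finite because the spaces are finite and $\pi_1$ is positive. For population DRPU and $\mu\in\mathcal M_C$, each summand is at most $\tilde\epsilon_{\rm CFA}$. For population LSPU, each is at most $\|w_\mu\|_D\sqrt{\epsilon_{\rm CFA}}$ by the Cauchy–Schwarz inequality. Take $\eta=K^{-1/2}$, combine with (8), and let $K\to\infty$ and $\nu\to0$. ∎

**Proof of Proposition 9.** Take one state, $\gamma=0$, $\mathcal F=\{R\}$ and $\pi_\theta(a)\propto e^{\theta x(a)}$, with the following values.

| $a$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x(a)$ | $2$ | $1$ | $-2$ | $-1$ |
| $R(a)$ | $1$ | $0$ | $3/4$ | $1/4$ |
| $d^D(a)$ | $1/3$ | $1/3$ | $1/3$ | $0$ |

The comparator plays action 1 and is covered with $C=3$. Since $\sup_\theta J(\pi_\theta)=1$, we have $\Phi(\mu)=\mathbb E_\mu R-1$, and so $\epsilon^\star(3)=0$.

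At $\theta=0$, the score is $x$ and the advantage is $A=R-1/2$. Since $\mathbb E_{d^D}[Ax]=0$, LSPU chooses $v=0$. The DRPU objective is

$$
\max\big\{|\tfrac12-2v|,\ |\tfrac12+v|,\ |\tfrac14+2v|\big\}.
$$

It equals $1/2$ at $v=0$ and is larger at every other $v$. Both methods therefore stay at $\theta=0$, where the regret per round is $1/2$.

Population RIPU is Algorithm 1 run on the dataset that contains actions 1, 2 and 3 once each. Apply (6) with $q$ concentrated on action 1. Since $A_k$ differs from $R$ by a constant,

$$
\frac1K\sum_k\big(1-\langle p_k,R\rangle\big)\le\sqrt{2\log3/K}.
$$

Condition (5) reads $|\mathbb E_{\pi_k}x-\langle p_k,x\rangle|\le\xi$. The table shows that $1-R\le2-x\le16(1-R)$ for all four actions. Therefore

$$
1-J(\pi_k)\le2-\mathbb E_{\pi_k}x\le2-\langle p_k,x\rangle+\xi\le16\big(1-\langle p_k,R\rangle\big)+\xi.
$$

Average over $k$ and use $16\sqrt{2\log3}+1<25$. ∎

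## E Technical Lemmas

**Lemma 10 (Three-Point Inequality; Chen and Teboulle, 1993).** *Let $p'\in\Delta_N$ have positive entries. Let $\psi:\Delta_N\to[-\infty,\infty)$ be concave, upper semicontinuous and finite at the uniform vector. Then the maximizer $p^+$ of $\psi(p)-D_{\rm KL}(p\|p')$ has positive entries, and for all $q\in\Delta_N$,*

$$
\psi(q)-\psi(p^+)\le D_{\rm KL}(q\|p')-D_{\rm KL}(q\|p^+)-D_{\rm KL}(p^+\|p').
$$

**Lemma 11 (Upper Tail of a Weighted Supremum).** *Let $H$ be a sup-norm compact class bounded by $b$, and let $c:H\to\mathbb R$ be continuous. Let $Q\subset\mathbb R^N$ be compact, with $\|q\|_2\le\varrho$ on $Q$. Then $Y=\max_{h\in H,q\in Q}\{\langle q,h\rangle-c(h)\}$ satisfies $Y\le\mathbb EY+b\varrho\sqrt{8t}$ with probability at least $1-e^{-t}$.*

*Proof.* Let $Y_i$ be the infimum of $Y$ over the value of $z_i$, with the other points fixed. Theorem 6.7 of Boucheron et al. (2013) states that if $\sum_i(Y-Y_i)^2\le v$ almost surely, then $\Pr(Y>\mathbb EY+u)\le e^{-u^2/(2v)}$ for all $u>0$. If $(h,q)$ attains $Y$, then $0\le Y-Y_i\le2b|q_i|$. So we may take $v=4b^2\varrho^2$. ∎
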